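# An EP theorem in expected polynomial time for LCPs with a perturbed nonmonotone part

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every linear complementarity problem (LCP) has a solution, a dual solution, or a vector proving that its matrix is not sufficient. No polynomial algorithm is known for finding one of the three. Interior point methods stop at a threshold $\tilde\kappa$, and then prove only that the matrix is not $\mathcal P_*(\tilde\kappa)$. We show that the threshold can be dropped when the nonmonotone part of the matrix, and nothing else, is slightly random.

Fix rational $\bar M,V,q$ with $\bar M+VV^T$ positive semidefinite. The number $k$ of columns of $V$ can be as small as the number of negative eigenvalues of $\bar M+\bar M^T$. Let $M=\bar M+VCV^T$, where the $k^2$ entries of $C$ are independent and uniform on a sufficiently fine binary grid in $[-\sigma,\sigma]$, $0<\sigma\le1$. Given $M,q,V$, a randomized algorithm finds one of the three exact answers in expected time $\sigma^{-1}$ times a polynomial in the input length. Deciding sufficiency remains NP-hard in this model, even for $k=1$. The same result for diagonal $C$ would give an expected polynomial algorithm for all $\mathcal P$-matrix LCPs.

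Keywords: linear complementarity problem, sufficient matrix, handicap, EP theorem, interior point method, smoothed analysis.

## 1 Introduction

Let $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$. The *linear complementarity problem* (LCP) and its dual (DLCP) are the systems

$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0, \tag{1}$$

$$u+M^Tz=0,\qquad q^Tz=-1,\qquad uz=0,\qquad u,z\ge0, \tag{2}$$

where products of vectors are taken coordinatewise. Fukuda, Namiki and Tamura [6] proved the following existentially polynomial-time (EP) theorem.

**Theorem 1** *At least one of the following objects exists and can be chosen with polynomial encoding length:*

*(i) a solution of the LCP;*

*(ii) a solution of the DLCP;*

*(iii) a certificate that $M$ is not sufficient, that is, a vector $y$ for which $y(My)$ or $y(M^Ty)$ is nonpositive and nonzero.*

We call any of these objects an *answer*. The pivoting algorithm of [6] finds an answer, but has no polynomial bound.

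Illés, Nagy and Terlaky [8] obtained a polynomial bound by weakening alternative (iii). Their interior point algorithms take a threshold $\tilde\kappa$, run in time polynomial in $\tilde\kappa$ and the input length, and may conclude only that $M\notin\mathcal P_*(\tilde\kappa)$. This is much less than (iii), since the least admissible $\kappa$ of a sufficient matrix, its *handicap*, can be exponentially large [9].

For sufficient matrices, Ma, Végh and Vladu [11] recently reduced the dependence on the handicap to its square root. E.-Nagy and Végh [5] replaced the handicap by its best value under diagonal scaling. Both bounds can be exponential, and both parameters are infinite for a matrix that is not sufficient.

The algorithms of [8] increase $\kappa$ only at Newton directions with $\Delta x^TM\Delta x<0$. So the threshold is needed only because of the negative part of this quadratic form, which may have very small rank. We ask whether it is still needed when this part alone is generic.

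Our main result, Theorem 16, shows that it is not. Suppose that $\bar M+VV^T$ is positive semidefinite and that $M=\bar M+VCV^T$, where $C$ is a small random $k\times k$ matrix on a fine grid. The vector $q$ is fixed before $C$ is drawn, and $V$ is given to the algorithm. Then an answer for $(M,q)$ can be found in expected polynomial time.

For $V=0$ this is the polynomial solvability of monotone LCPs. For $V$ a multiple of the identity it is the usual setting of smoothed analysis [14], in which every entry is perturbed. The theorem covers the whole range between these two cases. For example, if

$$\bar M=\begin{pmatrix}M_1&B\\-B^T&0\end{pmatrix},$$

then $V$ can be chosen so that $B$ and the zero block stay exact. The perturbed problem may be singular, degenerate or infeasible, and the norm of $\bar M$ enters the bound only through its encoding length.

The proof has two main parts. First, a vector showing a large handicap yields a determinant that changes sign under a very small change of $C$ (Lemmas 6 and 8). Second, if the interior point method produces such a vector for $M$, we run it on nearby matrices. Their vectors give *exact* certificates for all matrices on one side of them, and usually $M$ is among these. A sieve makes this search cheap enough to bound its expectation.

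Several ingredients come from earlier work. The embedding is that of Kojima et al. [10], and the use of dual information follows [8]. Lemma 9 is a constructive variant of a theorem of Rump [12]. Using that theorem to obtain a square root dependence on $\kappa$ is the idea of [11]; Section 3 gives a certifying version of it, with a worse dependence on $n$. The norm bounded in Lemma 6 is the one shown in [11] to characterize the handicap. Theorem 7 uses the standard argument for structured stability radii [7]. Arguments that vary one random coordinate, or bound the measure of a boundary layer, are familiar in smoothed analysis [1, 4].

Section 2 relates the handicap to the nonmonotone part. Section 3 presents the interior point algorithm, and Section 4 removes its threshold. Section 5 proves two limitations. The Appendix contains a standard rounding lemma.

**Notations.** The vector of ones is $e$, the unit vectors are $e_i$, and $X,S$ are the diagonal matrices of $x,s$. Quotients and absolute values of vectors are coordinatewise. Unmarked norms are Euclidean or spectral. A positive semidefinite matrix need not be symmetric. We write $\mathcal F=\{(x,s)\ge0: s=Mx+q\}$, and $\mathcal F^0$ for the set of its positive points. Time is measured in bit operations, and $\operatorname{poly}$ denotes a polynomial with absolute coefficients.

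## 2 Matrix classes and the nonmonotone part

For $y\in\mathbb R^n$, let $\pi_+(y)$ be the sum of the positive coordinates of $y(My)$, and let $\pi_-(y)$ be the sum of the absolute values of its negative coordinates.

**Definition 2** *The matrix $M$ is a $\mathcal P_*(\kappa)$-matrix if $\pi_-(y)\le(1+4\kappa)\pi_+(y)$ for all $y$. It is sufficient if it has no certificate of type (iii). It is a $\mathcal P$-matrix ($\mathcal P_0$-matrix) if its principal minors are positive (nonnegative).*

A matrix is sufficient exactly when it is $\mathcal P_*(\kappa)$ for some $\kappa\ge0$ [15]. We use two further facts [2, Sections 3.3 and 3.4]. The matrix $M$ is a $\mathcal P$-matrix exactly when $y(My)\le0$ implies $y=0$. If $M\in\mathcal P_0$ and $D$ is positive diagonal, then $\det(M+D)>0$.

**Definition 3** *For $R\ge1$, an $R$-witness of $M$ is a vector $y$ with $\pi_-(y)>R^2\pi_+(y)$.*

Such a vector is a certificate in the sense of [8] for the threshold $\tilde\kappa=(R^2-1)/4$.

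**Definition 4** *A matrix $V\in\mathbb Q^{n\times k}$ covers $M$ if $M+VV^T$ is positive semidefinite.*

Symmetric Gaussian elimination writes $(M+M^T)/2=\sum_i\lambda_iv_iv_i^T$ with linearly independent rational vectors $v_i$. Sufficiently large multiples of the $v_i$ with $\lambda_i<0$ form a cover. By Sylvester's law of inertia, it has one column for each negative eigenvalue of $M+M^T$. Our results hold for every cover. We allow zero columns and assume $k\ge1$.

**Lemma 5** *Given a positive diagonal rational $D$ with $\det(M+D)<0$, an answer of type (iii) can be computed in polynomial time.*

**Proof:** Choose $\omega>0$ so that $M+D+\omega I$ is strictly diagonally dominant with positive diagonal. Its determinant is positive. Raise the entries of $D$ by $\omega$, one at a time. In some step the determinant passes from negative to nonnegative. It is affine in the entry being raised, so we obtain a positive diagonal rational $D'$ with $M+D'$ singular. A nonzero kernel vector $y$ satisfies $y(My)=-D'y^2$. ∎

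If $M+D$ is nonsingular, put $\Gamma=V^T(M+D)^{-1}V$. For $a,b\in\mathbb R^k$ we have

$$\det\big(M+tVab^TV^T+D\big)=\det(M+D)\,\big(1+t\,b^T\Gamma a\big). \tag{3}$$

The next lemma shows that the $k\times k$ matrix $\Gamma$ controls the whole scaled Newton system.

**Lemma 6** *Let $M+\gamma VV^T$ be positive semidefinite, where $\gamma>0$. Let $D$ be positive diagonal with $M+D$ nonsingular. Then every $y$ satisfies*

$$\|D^{1/2}y\|\le(1+\gamma\|\Gamma\|)\,\|D^{-1/2}(M+D)y\|.$$

**Proof:** By assumption, every vector $z$ satisfies

$$\|D^{1/2}z\|^2\le z^T(M+D)z+\gamma\|V^Tz\|^2. \tag{4}$$

Put $\rho=\|\Gamma\|$ and $p=D^{-1/2}(M+D)y$. For a unit vector $\xi\in\mathbb R^k$, let $z=(M+D)^{-T}V\xi$. Then $V^Tz=\Gamma^T\xi$ and $z^T(M+D)z=\xi^T\Gamma^T\xi$, so (4) gives $\|D^{1/2}z\|^2\le\rho+\gamma\rho^2$. Also $\xi^TV^Ty=(D^{1/2}z)^Tp$. As $\xi$ was arbitrary,

$$\|V^Ty\|^2\le(\rho+\gamma\rho^2)\|p\|^2.$$

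Now apply (4) to $y$. With $\alpha=\|D^{1/2}y\|$ we get $\alpha^2\le\alpha\|p\|+\gamma\rho(1+\gamma\rho)\|p\|^2$. This is

$$\big(\alpha-(1+\gamma\rho)\|p\|\big)\big(\alpha+\gamma\rho\|p\|\big)\le0,$$

which proves the claim. ∎

For every $y$ and every $\eta>0$ there is a positive diagonal $D$ with

$$\|D^{1/2}y\|^2\ge\pi_+(y)+\pi_-(y),\qquad \|D^{-1/2}(M+D)y\|^2\le4\pi_+(y)+\eta. \tag{5}$$

Indeed, take $d_i=|(My)_i/y_i|$ when $y_i(My)_i\ne0$. Every other coordinate contributes $(My)_i^2/d_i$ or $d_iy_i^2$ to the second squared norm, and we choose $d_i$ to make this at most $\eta/n$. For rational data this takes polynomial time.

We first record a deterministic consequence.

**Theorem 7** *Let $V$ cover $M$, and let $\delta>0$. If $M+VCV^T\in\mathcal P_0$ for all real $C$ with $\|C\|\le\delta$, then $M$ is sufficient and its handicap is at most $(1+1/\delta)^2$.*

**Proof:** Let $D$ be positive diagonal. All the matrices $M+VCV^T+D$ with $\|C\|\le\delta$ are nonsingular. Taking top singular vectors of $\Gamma$ as $a,b$ in (3) shows that $\|\Gamma\|<1/\delta$. Lemma 6 and (5), with $\eta\to0$, give $\pi_+(y)+\pi_-(y)\le4(1+1/\delta)^2\pi_+(y)$. ∎

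The algorithms need a constructive form of this argument. From now on $M(C)=\bar M+VCV^T$.

**Lemma 8** *Let $R\ge6$ be an integer. From a rational $R$-witness of $M$ one can compute, in deterministic polynomial time, a positive diagonal $D$ with $M+D$ nonsingular and the following property. If $M=M(C)$, where $V$ covers $\bar M$ and all $|c_{ij}|\le1$, then*

$$\max_{i,j}|\Gamma_{ij}|\ge\frac{R}{12k^2}.$$

**Proof:** Let $y$ be the witness, and let $D_0$ satisfy (5) with $\eta=\pi_-(y)/R^2$. Then

$$\|D_0^{-1/2}(M+D_0)y\|\le\frac{\sqrt5}{R}\,\|D_0^{1/2}y\|.$$

The polynomial $\det(M+(1+\tau)D_0)$ has degree $n$ in $\tau$. It is therefore nonzero at some $\tau=j/(2nR)$ with $0\le j\le n$. For $D=(1+\tau)D_0$ the triangle inequality gives

$$\|D^{-1/2}(M+D)y\|\le\Big(\frac{\sqrt5}{R}+\tau\Big)\|D^{1/2}y\|\le\frac3R\,\|D^{1/2}y\|.$$

Since $\|C\|\le k$, Lemma 6 applies with $\gamma=2k$. Hence $2k\|\Gamma\|\ge R/3-1\ge R/6$. Some entry of $\Gamma$ has absolute value at least $\|\Gamma\|/k$. ∎

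We call this $D$ the *test matrix* of the witness.

## 3 An interior point algorithm with explicit witnesses

In this section $M$ is arbitrary and $R\ge1$ is an integer. We find an answer or an $R$-witness in time nearly linear in $R$. The linear dependence is what will allow us to bound an expectation.

### 3.1 The Newton step

**Lemma 9** *For $K\in\mathbb Q^{n\times n}$ one can find one of the following in polynomial time:*

*(a) a vector $w\in[1,R]^n$ with $|K_{ij}|w_j\le12w_i$ for all $i,j$;*

*(b) a vector $f\ne0$ with $|Kf|\ge2|f|$;*

*(c) a vector $f$ and an index $i_0$ such that $|f_{i_0}|=1$, $|(Kf)_i|\ge2|f_i|$ for all $i\ne i_0$, and $|(Kf)_i|>6R$ for some $i\ne i_0$.*

**Proof:** Start with $w^0=e$ and perform $n$ rounds of

$$w^{t}_i=\max\Big\{w^{t-1}_i,\ \max_j|K_{ij}|w^{t-1}_j/12\Big\}.$$

If $w^n=w^{n-1}\le Re$, we have (a). If $w^n\ne w^{n-1}$, put $t=n$ and choose a coordinate $i$ that increased in round $n$. In the remaining case choose $i$ with $w^n_i>R$, and let $t$ be the last round in which it increased.

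A coordinate that increases in a round $l\ge2$ takes its new value from a coordinate that increased in round $l-1$. Tracing back gives indices $i_0,\dots,i_t=i$. The numbers $\omega_l=w^l_{i_l}$ satisfy $\omega_0=1$ and

$$|K_{i_{l+1}i_l}|\,\omega_l=12\omega_{l+1},\qquad |K_{i_{l+1}i_j}|\,\omega_j\le12w^{j+1}_{i_{l+1}}\le12\omega_{l+1}\quad(j<l).$$

If an index repeats, let $l_1$ be least such that $i_{l_1}=i_{l_0}$ for some $l_0<l_1$. Otherwise put $l_0=0$ and $l_1=t$. In both cases $i_{l_0},\dots,i_{l_1-1}$ are distinct.

Let $f$ be supported on these indices, with $|f_{i_l}|=3^l\omega_l$. Choose the signs for $l=l_1-1,\dots,l_0$ in turn, so that $K_{i_{l+1}i_l}f_{i_l}$ and $\sum_{l<j<l_1}K_{i_{l+1}i_j}f_{i_j}$ do not have opposite signs. Then, for $l_0\le l<l_1$,

$$|(Kf)_{i_{l+1}}|\ge12\omega_{l+1}\Big(3^l-\sum_{0\le j<l}3^j\Big)\ge2\cdot3^{l+1}\omega_{l+1}.$$

If $i_{l_1}=i_{l_0}$, then $\omega_{l_1}\ge\omega_{l_0}$, and (b) follows. If no index repeats, then $t<n$. Hence $\omega_t>R$, and (c) follows. ∎

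Put $\Lambda=13n$ and $\beta=1/(8R\Lambda^2)$. We work in the neighborhood

$$\mathcal N(\mu)=\{(x,s)\in\mathcal F^0:\ \|xs-\mu e\|_\infty\le\beta\mu/4\}.$$

**Lemma 10** *Let $(x,s)\in\mathcal N(\mu)$ and $\mu^+\in[(1-\beta/2)\mu,\mu]$ be rational. In time polynomial in the encoding length of the data and in $\log R$, one can find an $R$-witness or a point $(x^+,s^+)\in\mathcal F^0$ with $\|x^+s^+-\mu^+e\|_\infty\le\beta\mu^+/8$.*

**Proof:** Consider the Newton system

$$-M\Delta x+\Delta s=0,\qquad s\Delta x+x\Delta s=xs\,f.$$

If it is singular, a nonzero solution with $f=0$ has $\Delta x\Delta s=-(s/x)\Delta x^2$, so $\Delta x$ is a witness. Otherwise, with $K=(MX+S)^{-1}S$,

$$\Delta x=x\,(Kf),\qquad \Delta s=s\,(f-Kf),\qquad \Delta x\Delta s=xs\,Q(f),$$

where $Q(f)=(Kf)(f-Kf)$. Apply Lemma 9 to $K$.

Always $Q(f)_i\le f_i^2/4$. If $|(Kf)_i|\ge2|f_i|$, then $Q(f)_i\le-(Kf)_i^2/2$. Moreover $\mu/2\le x_is_i\le2\mu$. In case (b) we get $\pi_+(\Delta x)=0<\pi_-(\Delta x)$. In case (c) we get $\pi_+(\Delta x)\le\mu/2$ and $\pi_-(\Delta x)\ge9\mu R^2$. In both cases $\Delta x$ is an $R$-witness.

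In case (a), put $\|f\|_w=\max_i|f_i|/w_i$. Both $K$ and $I-K$ have norm at most $\Lambda$ in this norm. Furthermore

$$\|f\|_w\le\|f\|_\infty\le R\|f\|_w,\qquad \|ff'\|_w\le R\|f\|_w\|f'\|_w.$$

On the ball $\|f\|_w\le2\beta$ we therefore have $\|Q(f)\|_w\le\beta/2$ and

$$\|Q(f)-Q(f')\|_w\le4\beta R\Lambda^2\|f-f'\|_w=\tfrac12\|f-f'\|_w.$$

Let $g=\mu^+e/(xs)-e$. Then $\|g\|_\infty\le(3\beta/4)/(1-\beta/4)\le\beta$. Start with $f^0=0$, and let $f^{t+1}$ be $g-Q(f^t)$ rounded to multiples of $\eta=\beta/(128R)$. The iterates stay in the ball. The residuals $r_t=\|f^t+Q(f^t)-g\|_w$ satisfy

$$r_0\le\beta,\qquad r_{t+1}\le\eta+\tfrac12(r_t+\eta).$$

Thus $r_t\le2^{-t}\beta+3\eta$, and $Rr_t\le\beta/16$ for $t=\lceil\log_2(32R)\rceil$.

Take the full Newton step for $f=f^t$. The relative change of each coordinate is at most $2\beta R\Lambda<1$, so the new point is in $\mathcal F^0$. Finally, $x^+s^+-\mu^+e=xs\,(f+Q(f)-g)$ and $xs\le2\mu^+e$. ∎

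### 3.2 The embedded model

If $\mathcal F=\emptyset$, linear programming gives a Farkas vector $z\ge0$ with $u=-M^Tz\ge0$ and $q^Tz=-1$. Either $uz=0$ and the DLCP is solved, or $z$ is an answer of type (iii).

Otherwise we compute $(\bar x,\bar s)\in\mathcal F$ and a bound $\Omega_0\ge1$ on its coordinates. Let $\varepsilon\le1$ be the accuracy given by Lemma 19 for $(M,q)$, and put

$$\Omega=2+\Omega_0+\frac{2+2nR^2\Omega_0^2}{\varepsilon}.$$

We use the embedding of [10], whose matrix and equations are

$$M'=\begin{pmatrix}M&I\\-I&0\end{pmatrix},\qquad s=Mx+\tilde x+q,\qquad \tilde s=\Omega e-x.$$

The complementary vectors are $(x,\tilde x)$ and $(s,\tilde s)$. In the rest of this section, $\beta$ and $\mathcal N(\mu)$ refer to this problem of dimension $2n$.

Put $\Omega'=1+4\|\frac\Omega2Me+q\|_\infty/\beta$. The point with $x=\tilde s=\frac\Omega2e$ and $\tilde x=\Omega'e$ belongs to $\mathcal N(\mu_0)$, where $\mu_0=\Omega\Omega'/2$. The rounding unit $\nu$ below is specified in the proof of Theorem 11.

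**Algorithm IPM**

> **Input:** $M$, $q$ and an integer $R\ge1$.
>
> **begin**
> &emsp;**if** $\mathcal F=\emptyset$ **then return** the answer given by a Farkas vector;
> &emsp;take the initial point of the embedded problem; $\mu:=\mu_0$;
> &emsp;**while** $\mu>\varepsilon^2/2$ **do**
> &emsp;&emsp;$\mu^+:=$ the largest multiple of $\nu$ not exceeding $(1-\beta/4)\mu$;
> &emsp;&emsp;apply Lemma 10 to the embedded problem;
> &emsp;&emsp;**if** it gives a witness **then return** its first $n$ coordinates;
> &emsp;&emsp;round the new $x,\tilde x$ to multiples of $\nu$; recompute $s,\tilde s$; $\mu:=\mu^+$;
> &emsp;**if** $\tilde x\le\varepsilon e$ **then return** the solution given by Lemma 19;
> &emsp;**else return** the witness $x-\bar x$;
> **end.**

**Theorem 11** *Let $L$ be the encoding length of $(M,q)$. Algorithm IPM is deterministic and runs in time $R\operatorname{poly}(L+\log R)$. It returns an answer or an $R$-witness of $M$, of encoding length $\operatorname{poly}(L+\log R)$.*

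**Proof:** We first bound the iterates. Consider a positive feasible point of the embedding whose products are at most $2\mu_0$. Since $x_i+\tilde s_i=\Omega$, one of $s_i,\tilde x_i$ is at most $4\mu_0/\Omega$. Also

$$|s_i-\tilde x_i|\le\|M\|_\infty\Omega+\|q\|_\infty.$$

Hence all coordinates have a computable upper bound $\Omega_1\le2^{\operatorname{poly}(L+\log R)}$. The products that occur in the algorithm are at least $\varepsilon^2/8$, so its coordinates are at least $\varepsilon^2/(8\Omega_1)$.

We can therefore choose $\nu\le\beta\varepsilon^2/8$, of polynomial encoding length, so that rounding preserves positivity and changes each product by at most $\beta\varepsilon^2/32\le\beta\mu^+/8$. Then $\mu^+\ge(1-\beta/2)\mu$, and every iterate lies in $\mathcal N(\mu)$. There are $O(n^2R\log(\mu_0/\varepsilon))$ iterations, each of polynomial cost.

It remains to check the outputs. Suppose that $(y,\tilde y)$ is an $R$-witness of $M'$. Its products in positions $i$ and $n+i$ add up to $y_i(My)_i$. Passing to $y$ thus preserves $\pi_--\pi_+$ and does not increase $\pi_+$. So $y$ is an $R$-witness of $M$.

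After the loop, all products are at most $\varepsilon^2$. If $\tilde x\le\varepsilon e$, then Lemma 19 applies to $(x,s)$.

Otherwise let $y=x-\bar x$, so that $My=s-\tilde x-\bar s$. If $y_j\ge0$, then $y_j(My)_j\le x_js_j\le1$. If $y_j<0$, then $\tilde s_j\ge1$ and $\tilde x_j\le1$, so $y_j(My)_j\le\Omega_0(1+\Omega_0)$. Thus $\pi_+(y)\le2n\Omega_0^2$.

Choose $i$ with $\tilde x_i>\varepsilon$. Then $\tilde s_i\le1$, so $y_i\ge\Omega-1-\Omega_0$ and

$$y_i(My)_i\le1-\varepsilon y_i\le-1-2nR^2\Omega_0^2.$$

Hence $y$ is an $R$-witness. ∎

The last step gives an explicit vector in the case where [8, Theorem 27] has only an indirect certificate. The next section needs this vector.

## 4 Solving general LCPs without a threshold

### 4.1 A deterministic algorithm

The basic argument is a count on a finite grid.

**Theorem 12** *Let $N\ge1$ be an integer and $\sigma\in(0,1]$ rational. There is a deterministic algorithm that, given $M,q,V,N,\sigma$ of total encoding length $L$, returns an answer or gives up in time $\sigma^{-1}N^2\operatorname{poly}(L)$.*

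*If $V$ covers $\bar M$, then for every $q$ it gives up on $M(C)$ for at most a fraction $2k^2/N$ of the matrices $C$ with entries in $\{0,\sigma/N,\dots,(N-1)\sigma/N\}$.*

**Proof:** Put $R=\lceil13k^2N/\sigma\rceil$. Run Algorithm IPM on all the matrices

$$M+\frac{m\sigma}{N}Ve_je_i^TV^T,\qquad 1\le i,j\le k,\quad m\in\mathbb Z,\quad |m|<N.$$

If the run on $M$ gives an answer, return it. Otherwise compute the test matrix $D$ of every witness found. If some $\det(M+D)$ is negative, apply Lemma 5. If none is, give up.

Suppose that the algorithm gives up at a grid point $C$. The run on $M(C)$ gave a witness, and by Lemma 8 its test matrix has $|\Gamma_{ij}|>N/\sigma$ for some $i,j$. By (3), the function $\det(M(C+te_je_i^T)+D)$ is affine in $t$ and changes sign at distance less than $\sigma/N$ from zero. It is therefore negative at all grid points on one side of $C$ on this line. Label $C$ by $(i,j)$ and that side.

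Two points with the same label cannot lie on a common line in direction $e_je_i^T$. One would be on the negative side of the other, and the algorithm started at the first point runs IPM at the second. There are $2k^2$ labels and $N^{k^2-1}$ lines for each, which proves the bound. ∎

For $k=1$, at most two of the $N$ problems are left without an answer. However, failure probability of order $1/N$ at cost $N^2$ does not bound the expected time. We now reduce the cost to nearly $N$.

### 4.2 A sieve along a line

Let $P$ be the power of two with $8n\le P<16n$, and put

$$R_j=48k^2P^22^j\qquad(j=1,\dots,n).$$

The sieve uses small thresholds at many points and large thresholds at few points.

**Sieve**

> **Input:** $M,q,V$; an integer $1\le r\le n$; vectors $a,b\in\{1,\dots,P\}^k$; a position $m_0\in\{0,\dots,2^r-1\}$.
>
> **begin**
> &emsp;$H:=2^{-r}P^{-2}ab^T$; $\;M_m:=M+(m-m_0)VHV^T$; $\;\mathcal J_0:=\{0,\dots,2^r-1\}$;
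> &emsp;**for** $j=1,\dots,r$ **do**
> &emsp;&emsp;$\mathcal J_j:=\mathcal J_{j-1}$;
> &emsp;&emsp;**for** each $m\in\mathcal J_{j-1}$ within distance $2^{r-j+1}$ of an end of $\mathcal J_{j-1}$ **do**
> &emsp;&emsp;&emsp;**if** IPM$(M_m,q,R_j)$ returns a witness **then**
> &emsp;&emsp;&emsp;&emsp;compute its test matrix $D$;
> &emsp;&emsp;&emsp;&emsp;remove from $\mathcal J_j$ all $m'$ with $\det(M_{m'}+D)<0$;
> &emsp;**if** $m_0\notin\mathcal J_r$ **then return** the answer given by Lemma 5; **else** fail;
> **end.**

By (3), each determinant is affine in $m'$. Hence every $\mathcal J_j$ is an interval of integers, possibly empty, and can be stored by its ends. For fixed $q$ and $V$, these intervals depend only on the list $M_0,\dots,M_{2^r-1}$. They do not depend on which member of the list is the input.

Call a matrix *sharp* for $(r,a,b)$ if, for every $j\le r$, Algorithm IPM with parameter $R_j$ returns a witness whose test matrix satisfies

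$$|b^T\Gamma a|\ge2^jP^2. \tag{6}$$

**Lemma 13** *The sieve takes time $2^r\operatorname{poly}(L)$, where $L$ is the encoding length of $M,q,V$. There are at most four indices $m\in\mathcal J_r$ for which $M_m$ is sharp.*

**Proof:** Round $j$ makes at most $2^{r-j+3}$ calls. By Theorem 11, each costs $2^j\operatorname{poly}(L)$. This gives the time bound.

We show by induction that if $m\in\mathcal J_j$ and $M_m$ is sharp, then $m$ is within distance $2^{r-j}$ of an end of $\mathcal J_j$. This is clear for $j=0$.

For $j\ge1$, the induction hypothesis shows that $M_m$ is examined in round $j$. By (3) and (6), the resulting determinant changes sign at a real number $m^*$ with $|m-m^*|\le2^{r-j}$. The interval $\mathcal J_j$ contains $m$ and lies in a closed half-line bounded by $m^*$. So one of its ends is within distance $2^{r-j}$ of $m$.

For $j=r$ the distance is at most one, which leaves at most four indices. ∎

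### 4.3 An EP theorem in expected polynomial time

Fix an integer $\ell\ge n+2\log_2(16n)$, and let $\mathcal G=2^{-\ell}\mathbb Z^{k\times k}$.

**Definition 14** *A random matrix $C\in\mathcal G$ with mass function $\psi$ is $\phi$-smooth if its entries lie in $[-1,1]$ and*

$$\sum_{Z\in\mathcal G}|\psi(Z+H)-\psi(Z)|\le\phi\sum_{i,j}|h_{ij}|\qquad\text{for all }H\in\mathcal G.$$

It suffices to check a shift of one entry by one grid step. Independent unimodal entries in $[-1,1]$ whose point masses are at most $2^{-\ell}\phi/2$ therefore satisfy the definition. In particular, independent entries uniform on the grid points of $[-\sigma,\sigma]$, $0<\sigma\le1$, give $\phi=2/\sigma$.

**EP algorithm**

> **Input:** $M,q,V$.
>
> **begin**
> &emsp;**for** $r=1,\dots,n$ **do**
> &emsp;&emsp;**if** IPM$(M,q,R_r)$ gives an answer **then return** it;
> &emsp;&emsp;**repeat** $r$ times
> &emsp;&emsp;&emsp;draw $a,b,m_0$ independently and uniformly from their ranges;
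> &emsp;&emsp;&emsp;**if** the sieve with parameters $r,a,b,m_0$ gives an answer **then return** it;
> &emsp;**return** an answer found by enumeration;
> **end.**

The enumeration takes time $2^n\operatorname{poly}(L)$. For (1) and (2), solve one linear program for each complementarity pattern. For type (iii), take each $\theta\in\{-1,1\}^n$ and each index $i$, and test the system

$$\theta y\ge0,\qquad \theta\,(My)\le0,\qquad \theta_iy_i\ge1,\qquad \theta_i(My)_i\le-1.$$

Do the same for $M^T$. By Theorem 1, one of these linear programs is feasible.

**Lemma 15** *Fix $\bar M$, a cover $V$ of it, and $q$. Let $C$ be $\phi$-smooth. On input $M(C),q,V$, the EP algorithm completes stage $r$ without an answer with probability at most $17(1+k^2\phi)2^{-r}$.*

**Proof:** Call a value $C$ in the support of $\psi$ *hard* if IPM$(M(C),q,R_j)$ returns a witness for all $j\le r$. The algorithm can complete stage $r$ without an answer only if $C$ is hard.

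We first show that, for a fixed hard $C$, the matrix $M(C)$ is sharp with probability at least $3/4$ over $a,b$. Fix $j\le r$. The corresponding $\Gamma$ does not depend on $a,b$, and by Lemma 8 it has an entry with $|\Gamma_{ii'}|\ge4\cdot2^jP^2$.

Given the other coordinates of $a$, at most one value of $a_{i'}$ makes $|(\Gamma a)_i|<|\Gamma_{ii'}|/2$. For any other value, and given the other coordinates of $b$, at most one value of $b_i$ makes $|b^T\Gamma a|<|(\Gamma a)_i|/2$. So (6) fails with probability at most $2/P$. Summing over $j$ gives at most $2r/P\le1/4$.

Next, let $\chi(C)$ be the probability, over $a,b,m_0$, that $M(C)$ is sharp and the sieve fails. Fix $a,b$. By the choice of $\ell$, the matrix $H$ belongs to $\mathcal G$, and its entries are at most $2^{-r}$.

For $Z\in\mathcal G$, consider the sieve on the list $M_m=M(Z+mH)$. Let $\mathcal S(Z)$ be the set of $m\in\mathcal J_r$ with $M_m$ sharp. Lemma 13 gives $|\mathcal S(Z)|\le4$. Substituting $Z=C-m_0H$, the probability over $C,m_0$ that $M(C)$ is sharp and the sieve fails equals

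$$2^{-r}\sum_{Z\in\mathcal G}\ \sum_{m\in\mathcal S(Z)}\psi(Z+mH)\ \le\ 4\cdot2^{-r}\sum_{Z\in\mathcal G}\ \max_{0\le m<2^r}\psi(Z+mH).$$

The maximum is at most

$$\psi(Z)+\sum_{m=0}^{2^r-2}\big|\psi(Z+(m+1)H)-\psi(Z+mH)\big|.$$

By smoothness, the sum of this expression over $Z$ is at most $1+k^2\phi$. Averaging over $a,b$ gives $\mathbb E\chi(C)\le4(1+k^2\phi)2^{-r}$. By Markov's inequality,

$$\Pr[\chi(C)>1/4]\le16(1+k^2\phi)2^{-r}.$$

If $C$ is hard and $\chi(C)\le1/4$, then one sieve fails with probability at most $1/4+1/4$. The $r$ independent sieves of stage $r$ then all fail with probability at most $2^{-r}$. Adding the two bounds proves the lemma. ∎

We can now prove the main result.

**Theorem 16** *For all rational $M,q,V$, the EP algorithm returns a solution of the LCP, a solution of the DLCP, or a certificate that $M$ is not sufficient. The output has polynomial encoding length.*

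*Fix rational $\bar M,V,q$ with $\bar M+VV^T$ positive semidefinite, and an integer $\ell\ge n+2\log_2(16n)$. Let $L$ be the encoding length of $\bar M,V,q$ plus $\ell$. If $M=\bar M+VCV^T$ with $C$ $\phi$-smooth, then the expected running time, over $C$ and the choices of the algorithm, is at most*

$$(1+\phi)\operatorname{poly}(L).$$

**Proof:** Correctness and the bound on the output follow from Theorems 1 and 11 and Lemma 5. They need no assumption on $V$.

Every possible input $M(C),q,V$ has encoding length $\operatorname{poly}(L)$. By Theorem 11 and Lemma 13, stage $r$ costs at most $2^r\operatorname{poly}(L)$. By Lemma 15, it is reached with probability at most $34(1+k^2\phi)2^{-r}$. The enumeration costs $2^n\operatorname{poly}(L)$ and is reached with probability at most $17(1+k^2\phi)2^{-n}$. Each of these $n+1$ terms contributes at most $(1+\phi)\operatorname{poly}(L)$ to the expectation. ∎

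## 5 Limits of the result

Recognizing $\mathcal P$-matrices and sufficient matrices is coNP-complete [3, 11]. Our perturbation does not remove this difficulty, even with a single random parameter. Unless NP has randomized polynomial algorithms, Theorem 16 therefore cannot be obtained by first testing sufficiency.

**Proposition 17** *Given $\bar M$ and a cover consisting of one column $v$, it is NP-hard to distinguish the following cases:*

*(a) $\bar M+cvv^T$ is a $\mathcal P$-matrix for every $c\in[-1,1)$;*

*(b) $\bar M+cvv^T$ is sufficient for no $c\in[-1,1)$.*

**Proof:** We reduce from Exact Cover. Given a $0$–$1$ matrix $T$ with $d$ columns, this asks whether $Ty=e$ for some $y\in\{0,1\}^d$.

For $x=(x_0,y,z)\in\mathbb R^{1+2d}$, define

$$Bx=(Ty-x_0e,\ y+z-x_0e),\qquad Jx=(0,z,-y).$$

Compute an integer $\lambda\ge\|B\|$. Put $v=e_0/(8d\lambda)$ and $\bar M=J+B^TB-vv^T$. Since $J$ is skew-symmetric, $v$ covers $\bar M$. For $c\in[-1,1)$,

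$$M=\bar M+cvv^T=J+B^TB-\eta^2e_0e_0^T,\qquad 0<\eta\le\frac1{4d\lambda}.$$

If $y$ is an exact cover, then $x=(1,y,e-y)$ satisfies $x(Mx)=-\eta^2e_0$. So (b) holds.

Now suppose that $x\ne0$ and $x(Mx)\le0$. Summing the coordinates gives $\|Bx\|\le\eta|x_0|$, and hence $\|B^TBx\|\le\lambda\eta|x_0|$. Use the inequality in the position of $y_i$ if $y_iz_i>0$, and the one in the position of $z_i$ if $y_iz_i<0$. This gives

$$\min(|y_i|,|z_i|)\le\lambda\eta|x_0|.$$

If $x_0=0$, then $y+z=0$ forces $x=0$. So we may assume $x_0=1$. Each $y_i$ is then within $2\lambda\eta$ of some $\hat y_i\in\{0,1\}$, and

$$\|T\hat y-e\|_\infty\le\eta+2d\lambda\eta<1.$$

Thus $\hat y$ is an exact cover. If there is no exact cover, (a) holds. ∎

It is also natural to try perturbing only the diagonal of $C$. The next theorem shows that this leaves the problem as hard as the worst case for $\mathcal P$-matrices.

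**Theorem 18** *From an LCP with a rational $\mathcal P$-matrix one can construct in polynomial time a vector $\bar q$ and a matrix $\bar M$, with entries in $[-2,2]$, having the following property. For every rational diagonal $E$ with entries in $[-1/8,1/8]$, the matrix $\bar M+E$ is a $\mathcal P$-matrix, and the solution for $(\bar M+E,\bar q)$ yields the solution of the original LCP in polynomial time.*

**Proof:** Let the original data be $(M,q)$, and take $\varepsilon$ from Lemma 19.

For positive diagonal $D$, let $x=-(M+D)^{-1}q$. By Cramer's rule, each $x_i$ is a quotient of two polynomials that are affine in each entry of $D$. The coefficients of the denominator are the principal minors of $M$, which are all positive. So $|x_i|$ is at most the largest absolute ratio of corresponding coefficients. We can therefore compute $\Omega_0$, of polynomial encoding length, that bounds $\|x\|_\infty$ and $\|Mx+q\|_\infty$ for all $D$.

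Put $\Omega=\max(2\|M\|_\infty,\Omega_0/\varepsilon)$ and $T=(I+M/\Omega)^{-1}$. Then $\|T\|_\infty\le2$. Let $p\ge1$ be least with $(5/9)^p\Omega\Omega_0\le\varepsilon$. The new problem has $p$ blocks of variables $\xi_1,\dots,\xi_p\in\mathbb R^n$, and

$$(\bar M\xi)_l=\xi_l+\frac12\sum_{j<l}\xi_j-\frac12T\sum_{j=1}^p\xi_j,\qquad \bar q_l=\frac{Tq}{\Omega}.$$

Given $\xi$, define

$$x=T\Big(\frac12\sum_j\xi_j-\frac q\Omega\Big),\qquad y_0=x,\qquad y_l=y_{l-1}-\frac12\xi_l.$$

With $E_l$ the diagonal blocks of $E$, substitution gives

$$\big((\bar M+E)\xi+\bar q\big)_l=(I+E_l)\xi_l-y_{l-1},\qquad Mx+q=-\Omega y_p. \tag{7}$$

Suppose that $\xi\,((\bar M+E)\xi)\le0$, and use these formulas with $q=0$. Each coordinate of $\xi_l$ is the corresponding coordinate of $y_{l-1}$ times a factor in $[0,8/7]$. Hence $\Omega y_p=Dx$ for a positive diagonal $D$. By (7), $(M+D)x=0$. So $x=0$, and then $\xi=0$. This shows that $\bar M+E$ is a $\mathcal P$-matrix.

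Now let $\xi$ solve the new LCP. By (7), $(I+E_l)\xi_l$ is the positive part of $y_{l-1}$. Passing from $y_{l-1}$ to $y_l$ thus preserves the nonpositive coordinates and multiplies the positive ones by factors in $[3/7,5/9]$. Again $\Omega y_p=Dx$ with $D$ positive diagonal, so $x$ and $s=Mx+q$ are bounded by $\Omega_0$.

If $x_i\le0$, then $s_i=-\Omega x_i\ge0$ and $|x_i|\le\varepsilon$. If $x_i>0$, then $-\varepsilon\le s_i<0$. Lemma 19 completes the proof. ∎

If $\bar M$ has order $N$, then $V=\lambda I$ covers it for any integer $\lambda$ with $2N\le\lambda^2\le8N$. For diagonal $C$ with entries of absolute value at most $\sigma=1/(64N)$, the matrix $E=VCV^T$ satisfies the condition of Theorem 18. So a bound $\operatorname{poly}(L,1/\sigma)$ for diagonal perturbations would solve every $\mathcal P$-matrix LCP in expected polynomial time.

## 6 Summary

The algorithms of [8] pay for polynomial running time with a threshold on the handicap. We have shown that all three exact alternatives of the EP theorem can be reached in expected polynomial time, provided that a known $k\times k$ block covering the nonmonotone part is randomly perturbed and $q$ is fixed in advance. The rest of the matrix is arbitrary. A witness for one matrix gives an exact certificate for its neighbors on one side, so only few matrices on a line remain without an answer.

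The result is not a worst-case polynomial bound, even for fixed $k$. It also does not cover a vector $q$ chosen after the perturbation, or perturbations restricted to the nonzero entries of an arbitrary sparse matrix.

## 7 Appendix

We use two standard facts [13]. A rational linear program can be solved in deterministic polynomial time. If its optimal value is finite, then that value has encoding length bounded by a fixed polynomial in the encoding length of the program.

**Lemma 19** *For rational $M,q$ one can compute in polynomial time a rational $\varepsilon\in(0,1]$ with the following property. Given rational $x,s$ such that*

$$\|Mx+q-s\|_\infty\le\varepsilon,\qquad |\min(x_i,s_i)|\le\varepsilon\quad(i=1,\dots,n),$$

*an exact solution of (1) can be computed in polynomial time.*

**Proof:** For $\mathcal B\subseteq\{1,\dots,n\}$, consider the linear program

$$\min\big\{\|Mx'+q-s'\|_\infty:\ x',s'\ge0,\ \ s'_i=0\ (i\in\mathcal B),\ \ x'_i=0\ (i\notin\mathcal B)\big\}.$$

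The encoding length of its optimal value has a polynomial bound independent of $\mathcal B$. Choose $\varepsilon$ so that every positive optimal value exceeds $(2+\|M\|_\infty)\varepsilon$.

Given $x,s$, put $\mathcal B=\{i:x_i>s_i\}$. Set $s_i=0$ for $i\in\mathcal B$ and $x_i=0$ for $i\notin\mathcal B$, and replace the remaining coordinates by their positive parts. Each coordinate changes by at most $\varepsilon$. The result is feasible for the linear program and has value at most $(2+\|M\|_\infty)\varepsilon$. So the optimal value is zero, and an optimal solution solves (1). ∎
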